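# Exact Minimax Regret for Off-Policy Learning with Heavy-Tailed Weighted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Behnamnia et al. (2025) showed that their log-sum-exponential estimator learns from a set of $N$ policies with regret $O(n^{-\epsilon/(1+\epsilon)})$, provided every policy's weighted reward has a bounded $(1+\epsilon)$-th moment. We determine the high-probability minimax regret of this problem, including its leading constant, as $N$ grows and $\log(N/\delta)/n$ tends to zero. The characterization covers general heavy-tail assumptions, including those with no moment of order above one. The optimal rule is new: it returns a small mixture of policies whose weighted rewards are smoothed jointly. Its guarantee holds for every $n$ and involves only the tail of the comparator. For a second moment at most $\nu$, the regret is at most $(\sqrt{2\log N}+\sqrt{2\log(1/\delta)})\sqrt{\nu/n}$. We also find the exact minimax regret of rules that must return a member of the policy set, and of rules that must adapt to the scale of the tail.

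## 1 Introduction

In off-policy learning (OPL), a learner chooses a policy using logged bandit feedback (LBF) collected by another policy. Importance weighting gives unbiased estimates of each candidate's value. However, small propensity scores or large rewards can make the weighted reward heavy-tailed.

Behnamnia et al. (2025) introduced the log-sum-exponential (LSE) estimator for this setting. Their main theorem (Theorem 5.3) assumes that the weighted rewards of all $N$ candidates have $(1+\epsilon)$-th moment at most $\nu$, and that $n$ exceeds a threshold. After tuning, it gives regret
$$O\big(\nu^{1/(1+\epsilon)}(\log(N/\delta)/n)^{\epsilon/(1+\epsilon)}\big)$$
with probability $1-\delta$. The strongest related guarantees we know are those for logarithmic smoothing (LS; Sakhi et al., 2024) and for betting (PUB; Ryu et al., 2025). Both depend on the comparator alone.

The exponent of $n$ cannot be improved, as our lower bounds confirm. We therefore ask for the smallest achievable regret under a given tail assumption, and for a rule that attains it.

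### 1.1 Contributions

**First,** we introduce the jointly smoothed mixture (JSM) and prove a regret bound for it that needs only finite means (Theorem 5.3). On every instance it matches the LS guarantee with half the samples. Under a moment assumption the saving can be arbitrarily large.

**Second,** we prove that this bound is optimal up to a factor $1+o(1)$ for every heavy tail class, among all learning rules (Theorem 5.6(a)). This remains true when the tail assumption is imposed on all policies.

**Third,** we determine the exact cost of returning a single candidate, and of not knowing the scale of the tail (Theorem 5.5 and Theorem 5.6(b, c)). At high confidence, JSM has strictly smaller worst-case regret than every rule that returns a single candidate, including LSE, LS and PUB.

## 2 Jointly Smoothed Mixture

**Notation:** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathbb E_F$ is expectation over $Y\sim F$. For $N\ge2$ and $\delta\in(0,1)$ we write
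$$H=\log N,\qquad D=\log(1/\delta),\qquad L=H+D.$$

**Main Idea:** A mixture is harder to mislead than a single policy, provided its components rely on different samples. Our objective rewards this diversity. Fix $\lambda,\rho>0$, and put $m=\lceil\rho\rceil$ and $s=\rho-m+1\in(0,1]$. For $z_1,\dots,z_m\in[0,\infty)^n$, define
$$J(z_1,\dots,z_m)=\sum_{i=1}^n\Big[(1-s)\log\Big(1+\lambda\sum_{l<m}z_{l,i}\Big)+s\log\Big(1+\lambda\sum_{l\le m}z_{l,i}\Big)\Big].\tag{1}$$

**Motivating example:** Take $\rho=2$. If $z_1$ and $z_2$ have disjoint supports, then $J$ is the sum of the two scores $\sum_i\log(1+\lambda z_{l,i})$. If $z_1=z_2$, then $J=\sum_i\log(1+2\lambda z_{1,i})$. Shared evidence is thus smoothed twice as strongly.

## 3 Related Works

**Pessimistic Estimators:** Gabbianelli et al. (2024) obtained comparator-only bounds for implicit exploration. Sakhi et al. (2024, Section 4.1) proved that the LS maximizer has regret at most
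$$\frac{2\log(2N/\delta)}{n\lambda}+\mathbb E\frac{\lambda Y^2}{1+\lambda Y},\tag{2}$$
where $Y$ is the comparator's weighted reward. They work with bounded rewards. Since $u^2/(1+u)\le u^{1+\epsilon}$, their bound already has the rate $n^{-\epsilon/(1+\epsilon)}$. Ryu et al. (2025) removed the tuning and obtained variance-dependent bounds, at the cost of a $\log n$ term whose necessity they left open. Our parameter-free rule is their best-constant-bet rule without its penalty. The inequality that permits this is due to Ming et al. (2026).

**Sharp Constants:** Catoni (2012) and van Parys and Zwart (2026) obtain sharp constants for estimating one heavy-tailed mean. The latter use convex duality to find least favorable distributions, as we do.

**Mixtures and Coding:** Mixtures are known to improve on selection in regression aggregation (Audibert, 2007; Dai et al., 2012) and in treatment choice with nonlinear regret (Kitagawa et al., 2022). Our parameter $\rho$ comes from the random-coding bound of Gallager (1965). The range $\rho>1$ corresponds to list decoding and the sphere-packing exponent (Shannon et al., 1967). Our lower bounds follow the pattern of these results, of Gallager (1973), and of Wyner (1988) on the Poisson channel. Unlike random codewords, weighted rewards have unknown laws and arbitrary dependence across policies. Objective (1) and Lemma 5.2 handle this difficulty.

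## 4 Problem Formulation

A *design* consists of a context law $P_X$, a logging policy $\pi_0$, and a set $\Pi$ of $N$ policies that are absolutely continuous with respect to $\pi_0$. The LBF dataset has $n$ i.i.d. points $(X_i,A_i,R_i)$, with $X_i\sim P_X$, $A_i\sim\pi_0(\cdot|X_i)$ and $R_i\ge0$. The weighted reward and the value of a policy are
$$Y_\pi=\frac{\pi(A|X)}{\pi_0(A|X)}R,\qquad V(\pi)=\mathbb E Y_\pi .$$
We write $Y_{\pi,i}$ for the $i$-th sample and assume $V(\pi)<\infty$ on $\Pi$.

A *rule* maps the data, and possibly a random seed, to a policy $\hat\pi$. It is *proper* if $\hat\pi$ always lies in $\Pi$. Its regret is $\mathfrak R=V(\pi^*)-V(\hat\pi)$, where $\pi^*$ maximizes $V$ over $\Pi$. Probabilities are over both data and seed. Our upper bounds hold for any fixed comparator $\pi^*\in\Pi$.

**JSM in the OPL scenario:** Call $(\pi_1,\dots,\pi_m)\in\Pi^m$ *stable* if replacing one entry by another member of $\Pi$ never increases $J(Y_{\pi_1},\dots,Y_{\pi_m})$. Repeated entries are allowed. Any maximizer is stable, and so is the endpoint of local search. JSM takes a stable tuple and returns
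$$\hat\pi=\frac{\pi_1+\dots+\pi_{m-1}+s\pi_m}{\rho}.\tag{3}$$
For $\rho\le1$ this rule is proper and equals the LS maximizer.

## 5 Theoretical Foundations of the Jointly Smoothed Mixture

Table 1 compares the guarantees under a bounded second moment. Full proofs are in the appendix.

**Table 1:** Regret bounds for $\epsilon=1$, in units of $\sqrt{\nu/n}$. Additive constants under the roots are omitted. The PUB entry is the large-$n$ form of its bound, with the variance bounded by $\nu$.

| Rule | Moment needed for | Uses $\nu$ | Bound | Optimal among |
|---|---|---|---|---|
| LSE | all policies | yes | at least $6.3\sqrt L$ | |
| LS | comparator | yes | $\sqrt{8L}$ | |
| PUB | comparator | no | $\sqrt{8L+2\log n}$ | |
| **JSM** | comparator | yes | $\sqrt{2H}+\sqrt{2D}$ | all rules |
| **JSM, $\rho\le1$** | comparator | yes | $\sqrt{2H}+\sqrt{2D}$ if $D\le H$, otherwise $2\sqrt L$ | proper rules |
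| **Rule (8)** | comparator | no | $\sqrt{2L}+\sqrt{2D}$ | scale-adaptive rules |

### 5.1 Heavy-tail Assumption

A *tail class* is a convex, uniformly integrable set $\mathcal F$ of laws on $[0,\infty)$ that contains every law stochastically smaller than one of its members. It is *heavy* if
$$\sup_{F\in\mathcal F}\mathbb E_F[Y^2\mathbf 1\{Y>t\}]=\sup_{F\in\mathcal F}\mathbb E_F[Y^2]\in(0,\infty]\quad\text{for all }t>0.$$

**Assumption 5.1.** The law of $Y_{\pi^*}$ belongs to a heavy tail class $\mathcal F$.

Every tail class with unbounded second moments is heavy. Examples of heavy classes are:

- $\mathcal F_{\epsilon,\nu}=\{F:\mathbb E_FY^{1+\epsilon}\le\nu\}$ for $\epsilon\in(0,1]$ and $\nu>0$, as in Behnamnia et al. (2025);
- all laws stochastically below a given law with finite mean and infinite variance;
- $\{F:\mathbb E_F[Y\log(1+Y)]\le\nu\}$, for which no moment above the first need exist.

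Our bounds use the increasing function
$$\phi_\rho(u)=u-\frac{1-(1+u)^{-\rho}}{\rho}=\int_0^u\big(1-(1+t)^{-1-\rho}\big)\,dt .$$
For $h,d>0$ and any set $\mathcal F$ of laws, put
$$\beta_{\mathcal F}(\lambda,\rho)=\sup_{F\in\mathcal F}\frac{\mathbb E_F\phi_\rho(\lambda Y)}{\lambda},\qquad
\mathcal B_{\mathcal F}(h,d)=\inf_{\lambda,\rho>0}\Big\{\frac{h+d/\rho}{n\lambda}+\beta_{\mathcal F}(\lambda,\rho)\Big\}.\tag{4}$$
Let $\mathcal B^{\rm pr}_{\mathcal F}(h,d)$ be the same infimum restricted to $\rho\le1$.

### 5.2 Regret Bounds

The following lemma controls the overlap between policies.

**Lemma 5.2.** Let $k\ge0$, let $u_1,\dots,u_k,w\ge0$, and put $T=\sum_l u_l$. Then
$$\prod_{l=1}^k\frac{1+T}{1+T-u_l+w}\le(1+w)^{-k}+\frac{T}{1+w}.$$

**Theorem 5.3 (Regret bound).** For all $n\ge1$ and $\lambda,\rho>0$, JSM satisfies
$$\mathbb E\,e^{n\lambda\rho\,\mathfrak R}\le N^\rho\exp\big(n\rho\,\mathbb E\phi_\rho(\lambda Y_{\pi^*})\big).\tag{5}$$
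Consequently, with probability at least $1-\delta$,
$$\mathfrak R\le\frac{\log N+\rho^{-1}\log(1/\delta)}{n\lambda}+\frac{\mathbb E\phi_\rho(\lambda Y_{\pi^*})}{\lambda}.\tag{6}$$

**Sketch of Proof:** Replace each entry of the stable tuple by $\pi^*$ and add the resulting inequalities. Lemma 5.2 bounds the outcome by products whose factors are linear in the selected weighted rewards. The expectations of these products involve the other policies only through their values. Hölder's inequality then interpolates between tuples of lengths $m-1$ and $m$. ∎

Under Assumption 5.1, tuning brings (6) within any positive tolerance of $\mathcal B_{\mathcal F}(H,D)$. With $\rho\le1$, the same holds for $\mathcal B^{\rm pr}_{\mathcal F}(H,D)$. For moment classes these quantities are explicit.

**Proposition 5.4 (Convergence rate and constant).** Let $\mathcal F=\mathcal F_{\epsilon,\nu}$ and $\kappa(\rho)=\sup_{u>0}\phi_\rho(u)/u^{1+\epsilon}$. Then
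$$\mathcal B_{\mathcal F}(h,d)\le\min_{\rho>0}\,(1+\epsilon)\big(\nu\kappa(\rho)\big)^{\frac1{1+\epsilon}}\Big(\frac{h+d/\rho}{\epsilon n}\Big)^{\frac\epsilon{1+\epsilon}}
\le2\nu^{\frac1{1+\epsilon}}\Big(\frac{(\sqrt h+\sqrt d)^2}{2n}\Big)^{\frac\epsilon{1+\epsilon}}.\tag{7}$$
The middle expression is obtained with $\lambda^{1+\epsilon}=(h+d/\rho)/(\epsilon n\nu\kappa(\rho))$. Its ratio to $\mathcal B_{\mathcal F}(h,d)$ tends to one as $(h+d)/n\to0$. The first inequality and this limit also hold for $\mathcal B^{\rm pr}_{\mathcal F}$, with the minimum taken over $\rho\le1$. For $\epsilon=1$ we have $\kappa(\rho)=(1+\rho)/2$, and the second inequality is an equality.

**Discussion:** Since $\phi_1(u)=u^2/(1+u)$, the case $\rho=1$ of (6) is (2) with $2\log(2N/\delta)$ replaced by $\log(N/\delta)$. This halves the required sample size on every instance. Optimizing $\rho$ gains more. Over $\mathcal F_{\epsilon,\nu}$, the ratio of the sample sizes required by the moment forms of (2) and (6) has lower limit at least $2(1+H/D)$ as $\epsilon\to0$ (App. B.2). This is unbounded in $N$.

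**Infinite policy sets:** App. B.5 gives a PAC-Bayesian form of (6) with the same constants.

### 5.3 Data-driven Selection of $\lambda$

The next rule needs no knowledge of the tail:
$$\hat\pi\in\arg\max_{\pi\in\Pi}\underline V(\pi),\qquad
\underline V(\pi)=\sup_{\lambda>0}\frac1\lambda\Big[\Big(\frac{\delta}{2N}\prod_{i=1}^n(1+\lambda Y_{\pi,i})\Big)^{1/n}-1\Big].\tag{8}$$

**Theorem 5.5 (Parameter-free regret bound).** Suppose $Y_{\pi^*}/\sigma$ has law in a set $\mathcal F$, for some $\sigma>0$. For every $n$, with probability at least $1-\delta$, rule (8) satisfies
$$\mathfrak R\le\sigma\,\mathcal B_{\mathcal F}\big(\log(2N/\delta),\log(2/\delta)\big).$$

In particular, $\mathcal F$ may consist of the true law alone. The bound has no $\log n$ term.

### 5.4 Lower Bounds

**Theorem 5.6 (Matching lower bounds).** Let $\mathcal F$ be a heavy tail class and $\theta\in(0,1)$. There is $C=C(\mathcal F,\theta)$ such that the following holds whenever $N\ge2$, $\delta\le1/2$, $L\ge C$ and $n\ge CL$.

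For each part below there are a finite design, with uniform logging and $N$ deterministic policies, and finitely many reward distributions. Under each of these distributions, every $Y_\pi$ with $\pi\in\Pi$ has law in $\mathcal F$.

(a) If $N\ge C$, every rule has $\mathbb P(\mathfrak R>\theta\,\mathcal B_{\mathcal F}(H,D))>\delta$ under one of them.

(b) Every proper rule has $\mathbb P(\mathfrak R>\theta\,\mathcal B^{\rm pr}_{\mathcal F}(H,D))>\delta$ under one of them.

(c) For every rule, there are one of them and a $\sigma\in(0,1]$ such that $Y_{\pi^*}/\sigma$ has law in $\mathcal F$ and
$$\mathbb P\Big(\mathfrak R>\theta\sigma\,\mathcal B_{\mathcal F}\big(\log(2N/\delta),\log(2/\delta)\big)\Big)>\delta .$$

**Sketch of Proof:** For a heavy class, laws that are rarely positive nearly determine (4). Convex duality turns (4) into the largest value gap that can be hidden within two divergence budgets, $h$ and $d$. We plant this gap in one of many policies whose actions are independent, and apply a change of measure. ∎

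**Discussion:** As $N\to\infty$ and $L/n\to0$, the minimax $(1-\delta)$-quantile of regret is therefore $(1+o(1))\mathcal B_{\mathcal F}(H,D)$. It is the same whether the tail assumption concerns one policy or all of them. Parts (a) and (c) allow arbitrary output policies, not only mixtures. For $\epsilon=1$ and $D/H\to\infty$, being proper costs a factor $\sqrt2$, and adapting to the scale costs a factor $2$. For $\epsilon=1$ and $D/H\to0$, both costs vanish.

## 6 Conclusion

The variational formula (4) gives the leading-order minimax regret of heavy-tailed OPL for arbitrary, proper and scale-adaptive rules. In each case an explicit rule attains it, with a finite-sample guarantee that depends only on the comparator's tail.

## 7 Future Works

**Fixed designs:** Our lower bounds are worst-case over designs, and part (a) needs large $N$. We do not determine the constant for improper rules at fixed $N$, or for a prescribed policy set.

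**Computation:** One local-search sweep for (1) costs $O(mNn)$ operations. We have no polynomial bound on the number of sweeps for growing $m$, and we have not evaluated JSM empirically.

## References

- Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- Behnamnia, A., Aminian, G., Aghaei, A., Shi, C., Tan, V. Y. F., and Rabiee, H. R. Log-sum-exponential estimator for off-policy evaluation and learning. ICML, 2025.
- Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
- Dai, D., Rigollet, P., and Zhang, T. Deviation optimal learning using greedy Q-aggregation. Ann. Statist., 2012.
- Gabbianelli, G., Neu, G., and Papini, M. Importance-weighted offline learning done right. ALT, 2024.
- Gallager, R. G. A simple derivation of the coding theorem and some applications. IEEE Trans. Inf. Theory, 1965.
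- Gallager, R. G. The random coding bound is tight for the average code. IEEE Trans. Inf. Theory, 1973.
- Kitagawa, T., Lee, S., and Qiu, C. Treatment choice with nonlinear regret. arXiv:2205.08586, 2022.
- Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
- Ryu, J. J., Kwon, J., Koppe, B., and Jun, K.-S. Improved offline contextual bandits with second-order bounds: betting and freezing. COLT, 2025.
- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- Shannon, C. E., Gallager, R. G., and Berlekamp, E. R. Lower bounds to error probability for coding on discrete memoryless channels I. Information and Control, 1967.
- van Parys, B. P. G., and Zwart, B. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
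- Wyner, A. D. Capacity and error exponent for the direct detection photon channel I, II. IEEE Trans. Inf. Theory, 1988.

# Appendix

## A Theoretical Tools

Write $\mu=(1+\rho)\lambda$. Bernoulli's inequality gives
$$\frac{(1+\rho)t}{1+(1+\rho)t}\le\phi_\rho'(t)\le\min\{1,(1+\rho)t\}.$$
Integrating,
$$\frac{\mu y^2}{2(1+\mu y)}\le\frac{\phi_\rho(\lambda y)}{\lambda}\le\min\Big\{y,\frac{\mu y^2}2\Big\}.\tag{9}$$

The function $I(x,y)=x\log(x/y)-x+y$ is jointly convex on $(0,\infty)^2$. Taylor's formula in $x$ gives
$$\frac{(x-y)^2}{2\max(x,y)}\le I(x,y)\le\frac{(x-y)^2}{2\min(x,y)}.\tag{10}$$

**Lemma A.1 (Ming et al., 2026, Theorem 3.3).** If $E_1,\dots,E_n$ are independent, nonnegative and have means at most one, then for every $x>0$,
$$\mathbb P\Big(\sup_{b\in[0,1]}\prod_i(1-b+bE_i)\ge x\Big)\le\frac1x.$$

For $\omega\in(0,1)$, let $\mathcal F_\omega=\{F\in\mathcal F:F((0,\infty))\le\omega\}$.

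**Lemma A.2 (Rare rewards suffice).** Let $\mathcal F$ be a heavy tail class and $\omega,\eta\in(0,1)$. There is $C_1$ such that $n\ge C_1(h+d)$ implies
$$\mathcal B_{\mathcal F_\omega}(h,d)\ge(1-\eta)\mathcal B_{\mathcal F}(h,d)>0.$$
The same holds for $\mathcal B^{\rm pr}$.

*Proof.* Put $\Psi(\mu)=\sup_{F\in\mathcal F_\omega}\mathbb E_F[Y^2/(1+\mu Y)]$. By (9), $\beta_{\mathcal F_\omega}\ge\mu\Psi(\mu)/2$, and this lower bound is nondecreasing in $\mu$.

Let $t=\sup_{\mathcal F}\mathbb E_FY/\omega$. If $Y$ has law in $\mathcal F$, Markov's inequality shows that $Y\mathbf 1\{Y>t\}$ has law in $\mathcal F_\omega$. By heaviness and monotone convergence, $\Psi>0$ and $\Psi(\mu)\uparrow\nu_2:=\sup_{\mathcal F}\mathbb E_FY^2$ as $\mu\downarrow0$.

If $\nu_2<\infty$, then (9) gives $\beta_{\mathcal F}\le\mu\nu_2/2\le(\nu_2/\Psi(\mu))\beta_{\mathcal F_\omega}$. If $\nu_2=\infty$, splitting at $t$ gives
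$$\beta_{\mathcal F}\le\beta_{\mathcal F_\omega}+\mu t^2/2\le(1+t^2/\Psi(\mu))\beta_{\mathcal F_\omega}.$$
In both cases there is $\mu_0>0$ such that $\beta_{\mathcal F_\omega}\ge(1-\eta)\beta_{\mathcal F}$ whenever $\mu\le\mu_0$.

For $\mu>\mu_0$ we have $\beta_{\mathcal F_\omega}\ge c_0:=\mu_0\Psi(\mu_0)/2$. On the other hand, for every $\lambda$,
$$\mathcal B_{\mathcal F}\le\mathcal B_{\mathcal F}^{\rm pr}\le\frac{h+d}{n\lambda}+\sup_{\mathcal F}\mathbb E_F\min(Y,\lambda Y^2).$$
By uniform integrability, the right side is at most $c_0$ for a small fixed $\lambda$ and large $C_1$. The two ranges of $\mu$ together give the comparison.

Finally, the objective in (4) is at least $(h+d)/(n\mu)+\mu\Psi(\mu)/2$, whose infimum over $\mu$ is positive. ∎

From now on, integrals against $F$ are over $(0,\infty)$. For measurable $v,v':(0,\infty)\to(0,1]$, put
$$\mathcal I(v,v')=n\int I(v,v')\,dF,\qquad\|v-v'\|^2=n\int(v-v')^2\,dF.$$
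By (10), $\|v-v'\|^2\le2\mathcal I(v,v')$. A *triple* $(F,\zeta,\alpha)$ consists of a law $F\in\mathcal F_\omega$ and two such functions. We associate with it
$$\Delta=\int y(1-\alpha(y))\,dF,\qquad\mathcal I_1=\mathcal I(\zeta,\alpha),\qquad\mathcal I_2=\mathcal I(\zeta,1).$$

**Lemma A.3 (Duality).** For $h,d>0$, with suprema taken over triples,
$$\sup\{\Delta:\mathcal I_1\le h,\ \mathcal I_2\le d\}\ge\mathcal B_{\mathcal F_\omega}(h,d),$$
$$\sup\{\Delta:\mathcal I_1+\mathcal I_2\le h+d,\ \mathcal I_2\le d\}\ge\mathcal B^{\rm pr}_{\mathcal F_\omega}(h,d).$$

*Proof.* Mix triples by mixing the measures $(F,\zeta F,\alpha F)$. Under this operation $\Delta$ is linear, and $\mathcal I_1,\mathcal I_2$ are convex by joint convexity of $I$. So the first supremum, $\Phi(h,d)$, is finite, concave and nondecreasing on $[0,\infty)^2$. At the interior point $(h,d)$ it has a supergradient $(\gamma_1,\gamma_2)\ge0$. Hence every triple with finite $\mathcal I_1,\mathcal I_2$ satisfies
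$$\Delta-\gamma_1\mathcal I_1-\gamma_2\mathcal I_2\le\Phi(h,d)-\gamma_1h-\gamma_2d.\tag{11}$$

For $\tau>0$, define $\lambda,\rho$ by $1/(n\lambda)=\gamma_1+\tau$ and $1/(n\lambda\rho)=\gamma_2+\tau$. With $u=\lambda y$, take $\zeta=(1+u)^{-\rho}$ and $\alpha=(1+u)^{-1-\rho}$. Direct substitution gives
$$u(1-\alpha)=\phi_\rho(u)+I(\zeta,\alpha)+I(\zeta,1)/\rho .$$
For each $F\in\mathcal F_\omega$, this identity shows that $\mathcal I_1,\mathcal I_2$ are finite. It also shows that $\mathbb E_F\phi_\rho(\lambda Y)/\lambda$ is at most the left side of (11). Therefore
$$\frac{h+d/\rho}{n\lambda}+\beta_{\mathcal F_\omega}(\lambda,\rho)\le\Phi(h,d)+\tau(h+d).$$
Letting $\tau\downarrow0$ proves the first claim.

For the second claim, use the constraint functions $(\mathcal I_1+\mathcal I_2,\mathcal I_2)$ at the point $(h+d,d)$. A supergradient $(\gamma_1',\gamma_2')\ge0$ gives (11), with $\Phi(h,d)$ replaced by the second supremum, $\gamma_1=\gamma_1'$ and $\gamma_2=\gamma_1'+\gamma_2'$. The resulting $\rho$ is at most one. ∎

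## B Proofs and Details of Section 5

### B.1 Regret Bound

*Proof of Lemma 5.2.* The case $k=0$ is trivial. Let $k\ge1$ and $U=1+T+w$. Since $\prod_l(1-u_l/U)\ge1-T/U=(1+w)/U$, the product in the lemma is at most
$$\frac U{1+w}\Big(\frac{1+T}U\Big)^k.$$
By convexity of $x\mapsto x^k$,
$$\Big(\frac{1+T}U\Big)^k=\Big(\frac{1+w}U\cdot\frac1{1+w}+\frac TU\cdot1\Big)^k\le\frac{1+w}U(1+w)^{-k}+\frac TU .$$
Multiplying by $U/(1+w)$ proves the lemma. ∎

*Proof of Theorem 5.3.* Put $W_i=\lambda Y_{\pi^*,i}$. For the stable tuple and $k\in\{m-1,m\}$, put
$$T_{k,i}=\lambda\sum_{l\le k}Y_{\pi_l,i},\qquad
\Omega_{k,i}=\prod_{l\le k}\frac{1+T_{k,i}}{1+T_{k,i}-\lambda Y_{\pi_l,i}+W_i}.$$
Replacing $\pi_l$ by $\pi^*$ does not increase $J$. Summing these $m$ inequalities gives
$$0\le\sum_i\big[(1-s)\log\Omega_{m-1,i}+s\log\Omega_{m,i}\big].\tag{12}$$

Since $(1-s)(m-1)+sm=\rho$, the right side is unchanged if each $\Omega_{k,i}$ is multiplied by $(1+W_i)^{k-\rho}$. Since $k<\rho+1$, Lemma 5.2 gives
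$$(1+W_i)^{k-\rho}\,\Omega_{k,i}\le(1+W_i)^{-\rho}+T_{k,i}.\tag{13}$$

Let
$$c=\mathbb E(1+W_1)^{-\rho}-1=\rho\,\mathbb E\phi_\rho(W_1)-\rho\lambda V(\pi^*).$$
For a fixed tuple $\boldsymbol\pi'\in\Pi^k$, possibly empty, define
$$M(\boldsymbol\pi')=\exp\Big(-nc-n\lambda\sum_{l\le k}V(\pi_l')\Big)\prod_{i=1}^n\Big((1+W_i)^{-\rho}+\lambda\sum_{l\le k}Y_{\pi_l',i}\Big).$$
Independence across $i$ and $1+x\le e^x$ give $\mathbb EM(\boldsymbol\pi')\le1$. Thus $Z_k=\sum_{\boldsymbol\pi'\in\Pi^k}M(\boldsymbol\pi')$ has mean at most $N^k$.

Now exponentiate (12), apply (13), and use $M(\pi_1,\dots,\pi_k)\le Z_k$. By (3) and linearity of $V$,
$$1\le Z_{m-1}^{1-s}Z_m^s\exp\big(nc+n\lambda\rho V(\hat\pi)\big).$$
Equivalently,
$$e^{n\lambda\rho\mathfrak R}\le Z_{m-1}^{1-s}Z_m^s\,e^{n\rho\,\mathbb E\phi_\rho(W_1)}.$$
Hölder's inequality gives $\mathbb E[Z_{m-1}^{1-s}Z_m^s]\le N^\rho$, which proves (5). Markov's inequality gives (6). ∎

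### B.2 Moment Classes

*Proof of Proposition 5.4.* By definition, $\beta_{\mathcal F}\le\nu\kappa(\rho)\lambda^\epsilon$. Minimizing over $\lambda$ gives the first inequality in (7).

Use (9) with $\lambda=1$. Its lower bound at $y=1/(1+\rho)$, and its upper bound together with $\min(a,b)\le a^{1-\epsilon}b^\epsilon$, give
$$\frac{(1+\rho)^\epsilon}4\le\kappa(\rho)\le\Big(\frac{1+\rho}2\Big)^\epsilon .$$
For $\epsilon=1$, letting $y\to0$ shows that the upper bound is an equality. The minimum in (7) exists because $\kappa$ is lower semicontinuous and the objective diverges as $\rho\to0$ or $\rho\to\infty$. The second inequality follows from
$$\min_\rho(1+\rho)(h+d/\rho)=(\sqrt h+\sqrt d)^2\quad\text{and}\quad(1+\epsilon)\epsilon^{-\epsilon/(1+\epsilon)}\le2,$$
with equality throughout when $\epsilon=1$.

For the limit, put $u_0=\lambda\nu^{1/(1+\epsilon)}$. If $u\ge u_0$, the law with mass $(u_0/u)^{1+\epsilon}$ at $u/\lambda$ and the rest at zero lies in $\mathcal F$. Hence $\beta_{\mathcal F}\ge\nu\lambda^\epsilon\phi_\rho(u)/u^{1+\epsilon}$. If $u<u_0$, then (9) gives
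$$\frac{\phi_\rho(u)}{u^{1+\epsilon}}\le\frac{1+\rho}2u_0^{1-\epsilon}\le\big(1+(1+\rho)u_0\big)\frac{\phi_\rho(u_0)}{u_0^{1+\epsilon}}.$$
Together these yield
$$\nu\kappa(\rho)\lambda^\epsilon\le(1+\mu\nu^{1/(1+\epsilon)})\beta_{\mathcal F}.$$
So the two objectives differ by a factor arbitrarily close to one on $\mu\le\mu_0$, for small $\mu_0$. On $\mu>\mu_0$, (9) bounds $\beta_{\mathcal F}$ below by a positive constant, whereas the middle expression in (7) tends to zero, even at $\rho=1$. This proves the limit in both cases. ∎

**Comparison with LS.** For a given target regret, the moment forms of (2) and (6) require sample sizes whose ratio is at least
$$\frac{2(H+D)}{H+D/\rho}\Big(\frac{\kappa(1)}{\kappa(\rho)}\Big)^{1/\epsilon}\qquad\text{for every }\rho>0.$$
Here $\kappa(1)=\epsilon^\epsilon(1-\epsilon)^{1-\epsilon}$, so $\kappa(1)^{1/\epsilon}\ge\epsilon/e$.

Fix $\rho\le1$ and $U>0$. The function $\psi(u)=u-\phi_\rho(u)$ increases to $1/\rho$. For $u\ge U$,
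$$\big(\phi_\rho(u)/u^{1+\epsilon}\big)^{1/\epsilon}\le u^{-1}e^{-\psi(u)/(\epsilon u)}\le\frac{\epsilon}{e\,\psi(U)}.$$
For $u<U$, the inequality $\phi_\rho\le\phi_1$ bounds the same quantity by $(U/(1+U))^{1/\epsilon-1}=o(\epsilon)$. Hence $\limsup_{\epsilon\to0}\kappa(\rho)^{1/\epsilon}/\epsilon\le\rho/e$. The ratio therefore has lower limit at least $2(H+D)/(\rho H+D)$. Letting $\rho\downarrow0$ gives $2(1+H/D)$.

### B.3 Parameter-free Bound

*Proof of Theorem 5.5.* Let $h=\log(2N/\delta)$ and $d=\log(2/\delta)$. If $V(\pi)>0$, apply Lemma A.1 with $E_i=Y_{\pi,i}/V(\pi)$ and $b=\lambda V(\pi)/(1+\lambda V(\pi))$. Outside an event of probability at most $e^{-h}$,
$$\prod_i(1+\lambda Y_{\pi,i})\le e^h(1+\lambda V(\pi))^n\quad\text{for all }\lambda>0.$$
If $V(\pi)=0$, this holds almost surely. Thus, with probability at least $1-\delta/2$, we have $\underline V\le V$ on $\Pi$. On that event $\mathfrak R\le V(\pi^*)-\underline V(\pi^*)$.

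Fix $\lambda,\rho$, and take $W_i$ and $c$ as in App. B.1. Since $\mathbb E\prod_i(1+W_i)^{-\rho}\le e^{nc}$, Markov's inequality gives $\sum_i\log(1+W_i)\ge-(nc+d)/\rho$ with probability at least $1-\delta/2$. Using $e^x-1\ge x$ in (8), we then get
$$\underline V(\pi^*)\ge\frac{\sum_i\log(1+W_i)-h}{n\lambda}\ge V(\pi^*)-\frac{\mathbb E\phi_\rho(\lambda Y_{\pi^*})}\lambda-\frac{h+d/\rho}{n\lambda}.$$
Substituting $\lambda=\lambda'/\sigma$ bounds the regret by $\sigma$ times the objective in (4) at $(\lambda',\rho)$. The rule does not depend on $(\lambda',\rho)$. Taking a minimizing sequence and using continuity of probability finishes the proof. ∎

### B.4 Lower Bounds

*Proof of Theorem 5.6.*

**Step 1: constants and a hard triple.** Put $\eta=(1-\theta)/7$, $\ell=\lceil2/\eta\rceil$ and $C_0=8\eta^{-3}$. Define $d_0$ by $e^{\eta d_0}=17e^{2C_0}$.

Choose $y_0,p_0>0$ such that the law of $y_0\cdot\mathrm{Bernoulli}(p_0)$ lies in $\mathcal F$. Fix an integer $K\ge\max(\ell^2,1/p_0)$, and write $\bar K=K+1$. By uniform integrability we can choose $\omega$ so small that
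$$2\bar K\omega\le\eta,\qquad\bar K\sup_{F\in\mathcal F_\omega}\mathbb E_FY\le\eta^2y_0.\tag{14}$$
These constants depend only on $\mathcal F$ and $\theta$. We take $C$ large in terms of them.

In parts (a) and (b), let $(h,d)=(H,D)$. In part (c), let $(h,d)=(\log(2N/\delta),\log(2/\delta))$. In all cases $h+d\le3L$. Let $b=\mathcal B_{\mathcal F}(h,d)$ in (a) and (c), and $b=\mathcal B^{\rm pr}_{\mathcal F}(h,d)$ in (b).

Lemmas A.2 and A.3 give a triple that satisfies the corresponding constraints and has $\Delta\ge(1-\eta)^2b>0$. Replace $\zeta$ and $\alpha$ by $(1-3\eta)\zeta+3\eta$ and $(1-3\eta)\alpha+3\eta$. The new functions take values in $[\eta,1]$, and the new gap is at least $(1-5\eta)b$. By convexity of $I$, we now have
$$(1-2\eta)\Delta>\theta b,\qquad\mathcal I_2\le(1-3\eta)d,\qquad
\begin{cases}\mathcal I_1\le(1-3\eta)h&\text{in (a), (c)},\\ \mathcal I_1+\mathcal I_2\le(1-3\eta)(h+d)&\text{in (b)}.\end{cases}\tag{15}$$

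**Step 2: the instances.** Let $N'=N$ in (a) and (b), and $N'=N-1$ in (c). The context is uniform on $[K]^{N'}$. The logging policy is uniform on $\{0,\dots,K\}$. For $j\in[N']$, policy $\pi_j$ plays action $x_j$. In (c), $\Pi$ also contains the *safe* policy, which always plays $0$.

For $v:(0,\infty)\to[\eta,1]$, let $G_v$ be the law that equals $\bar KvF$ on $(0,\infty)$ and has its remaining mass $g_v$ at zero. By (14), $g_v\ge1/2$. Environment $(j,v)$ has the following rewards:

- for action $x_j$, $\bar KR\sim G_v$;
- for any other action in $[K]$, $\bar KR\sim G_\alpha$;
- for action $0$, $R=r_0:=\int y\alpha\,dF+\eta\Delta$.

Let $P_{j,v}$ be the joint law of data and seed. The law $P_0:=P_{j,\alpha}$ does not depend on $j$. The reward distributions of the theorem are the environments $(j,1)$ and, in (c), also that of $P_0$.

In each environment, the law of each $Y_{\pi_k}$, $k\in[N']$, is at most $F$ as a measure on $(0,\infty)$. It is therefore in $\mathcal F$. The safe policy's weighted reward is $\bar Kr_0\cdot\mathrm{Bernoulli}(1/\bar K)$, and $r_0\le\mathbb E_FY$. By (14), its law is in $\mathcal F$, both as it stands and after division by $\eta^2$.

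For an arbitrary output policy $\hat\pi$, put $q_j=\mathbb E_X[\hat\pi(X_j|X)]$ and $q_0=\mathbb E_X[\hat\pi(0|X)]$. Computing values gives
$$\mathfrak R=\Delta(1-q_j-\eta q_0)\ \text{ under }P_{j,1},\qquad
\mathfrak R=\eta\Delta(1-q_0)\ \text{ under }P_0\text{ in (c)}.\tag{16}$$

**Step 3: reduction to testing.** Let $E_j=\{q_j\ge\eta\}$. Fewer than $\ell$ of these events can occur together. Otherwise, a set $\mathcal J$ of $\ell$ such indices would give
$$2\le\sum_{j\in\mathcal J}q_j\le\mathbb E_X\max_a\#\{j\in\mathcal J:X_j=a\}\le1+\binom\ell2\frac1K<2.$$
The third inequality holds because the largest multiplicity is at most one plus the number of equal pairs.

Suppose some rule violates the conclusion of the theorem. By (15) and (16), under $P_{j,1}$ the event $E_j^c$ forces $\mathfrak R>\theta b$. Taking $\sigma=1$ in (c), we get
$$P_{j,1}(E_j^c)\le\delta\le2e^{-d}\quad\text{for all }j.\tag{17}$$

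In (a) and (b), $\sum_jP_0(E_j)\le\ell$. In (c), under $P_0$ any $E_j$ forces $\mathfrak R\ge\eta^2\Delta>\eta^2\theta b$. Taking $\sigma=\eta^2$ gives $P_0(\bigcup_jE_j)\le\delta$, and so $\sum_jP_0(E_j)\le\ell\delta$. In all three parts, therefore,
$$P_0(E_j)\le4\ell e^{-h}\quad\text{for some }j.\tag{18}$$

**Step 4: likelihood ratios.** For $v,v'$ with values in $[\eta,1]$, we claim that
$$P_{j,v}\Big(\log\frac{dP_{j,v}}{dP_{j,v'}}>(1+2\eta)\mathcal I(v,v')+C_0\Big)\le\frac18.\tag{19}$$
Write $\mathcal I=\mathcal I(v,v')$. The log-likelihood ratio is the i.i.d. sum
$$\sum_i\mathbf 1\{A_i=X_{i,j}\}\log\frac{dG_v}{dG_{v'}}(\bar KR_i).$$
By Cauchy–Schwarz and (14),
$$\frac n{\bar K}(g_v-g_{v'})^2\le\bar K\omega\|v-v'\|^2\le\eta\mathcal I .$$
The mean of the sum is $\mathcal I+(n/\bar K)I(g_v,g_{v'})$, which is at most $(1+\eta)\mathcal I$ by (10). Its variance is at most
$$\eta^{-2}\|v-v'\|^2+\frac{4n}{\bar K}(g_v-g_{v'})^2\le4\eta^{-2}\mathcal I.$$
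Chebyshev's inequality bounds the probability in (19) by $4\eta^{-2}\mathcal I/(\eta\mathcal I+C_0)^2\le1/8$.

For $k=1,2$, put $t_k=(1+2\eta)\mathcal I_k+C_0$. By (19), the event
$$\Gamma_j=\Big\{\frac{dP_{j,\zeta}}{dP_0}\le e^{t_1},\ \frac{dP_{j,\zeta}}{dP_{j,1}}\le e^{t_2}\Big\}$$
has $P_{j,\zeta}(\Gamma_j)\ge3/4$. We now reach a contradiction in each of three cases, using $(1+2\eta)(1-3\eta)\le1-\eta$.

**Step 5: parts (a) and (c) with $d\ge d_0$.** For the index $j$ in (18), (15) and (17) give
$$\frac34\le e^{t_1}P_0(E_j)+e^{t_2}P_{j,1}(E_j^c)\le4\ell e^{C_0-\eta h}+2e^{C_0-\eta d}.$$
The last term is at most $2/17$, and $h\ge\log C$. This is impossible for large $C$.

**Step 6: part (b) with $d\ge d_0$.** Write $\hat\pi=\pi_{\hat\jmath}$. Since $1/K<\eta$, we have $E_j=\{\hat\jmath=j\}$. Given data and seed, draw independent Bernoulli variables $B_j$ with means
$$e^{-t_1}\frac{dP_{j,\zeta}}{dP_0}\mathbf 1_{\Gamma_j}\in[0,1].$$
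By (17) and the definition of $\Gamma_j$,
$$N\delta\ge\sum_jP_{j,1}(\hat\jmath\ne j)\ge e^{t_1-t_2}\,\mathbb E_0\sum_{j\ne\hat\jmath}B_j\ge e^{t_1-t_2}\,\mathbb E_0\Big(\sum_jB_j-1\Big)_+ .$$

Under $P_0$, the columns $(X_{i,j})_{i\le n}$ are i.i.d. in $j$ and independent of $(A_i,R_i)_{i\le n}$. The mean of $B_j$ is one fixed function of column $j$ and $(A_i,R_i)_{i\le n}$. Conditionally on $(A_i,R_i)_{i\le n}$, the $B_j$ are therefore i.i.d. Bernoulli with a random parameter $q$. Moreover, $\mathbb E_0q=e^{-t_1}P_{j,\zeta}(\Gamma_j)\ge\frac34e^{-t_1}$.

The function $f(q)=\mathbb E(\mathrm{Bin}(N,q)-1)_+=Nq-1+(1-q)^N$ is convex and increasing. It satisfies
$$f(q)=q\sum_{i=1}^{N-1}\big(1-(1-q)^i\big)\ge q\sum_{i=1}^{N-1}\frac i{2N}\min(1,Nq)\ge\frac{Nq}8\min(1,Nq).$$
Jensen's inequality and (15) now give
$$\delta\ge\frac1{16}\min\big(e^{-t_2},Ne^{-t_1-t_2}\big)\ge\frac\delta{16}e^{\eta d-2C_0}>\delta,$$
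a contradiction.

**Step 7: all parts with $d<d_0$.** Here $h\ge C-d_0$, $\mathcal I_2\le d_0$ and $\mathcal I_1\le(1-3\eta)h+d_0$. We use the identity
$$I(1,\alpha)=I(\zeta,\alpha)+I(1,\zeta)+(1-\zeta)\log(\zeta/\alpha).$$
Together with (10), the bound $|\log(\zeta/\alpha)|\le|\zeta-\alpha|/\eta$ and Cauchy–Schwarz, it gives
$$\mathcal I(1,\alpha)\le\mathcal I_1+\eta^{-1}\big(\mathcal I_2+2\sqrt{\mathcal I_1\mathcal I_2}\big).$$
For large $C$, it follows that $(1+2\eta)\mathcal I(1,\alpha)+C_0\le(1-\eta/2)h$. Apply (19) with $(v,v')=(1,\alpha)$ to the index in (18). With (17) and $\delta\le1/2$, this gives
$$\frac12\le P_{j,1}(E_j)\le\frac18+e^{(1-\eta/2)h}P_0(E_j)\le\frac18+4\ell e^{-\eta h/2}.$$
This is again impossible for large $C$. ∎

### B.5 PAC-Bayesian Extension

Let $\Pi$ be a measurable, possibly infinite, policy set with $\sup_\Pi V<\infty$. Fix a prior $Q_0$ and a family $\mathcal Q$ of distributions with finite KL divergence from $Q_0$. For $(Q_1,\dots,Q_m)\in\mathcal Q^m$, put $\mathrm{KL}_k=\sum_{l\le k}\mathrm{KL}(Q_l\|Q_0)$ and consider
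$$\mathbb E_{Q_1\otimes\dots\otimes Q_m}J-(1-s)\mathrm{KL}_{m-1}-s\,\mathrm{KL}_m .$$

**Proposition B.1.** Suppose the learner measurably selects a tuple that is stable for this objective. Let $\hat\pi$ be (3) averaged over $\pi_l\sim Q_l$. For each fixed $Q^*\in\mathcal Q$, with probability at least $1-\delta$,
$$\mathbb E_{Q^*}V-V(\hat\pi)\le\frac{\mathrm{KL}(Q^*\|Q_0)+D/\rho}{n\lambda}+\frac{\mathbb E_{\pi\sim Q^*}\mathbb E\phi_\rho(\lambda Y_\pi)}\lambda .$$

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$. The integral $\int e^J\,dQ_0^{\otimes m}$ has finite mean, so the objective is almost surely finite on all of $\mathcal Q^m$.

Replace each $Q_l$ by $Q^*$ and sum. This gives (12), averaged over independent $\pi_l\sim Q_l$ and $\pi^*\sim Q^*$, with the term
$$\rho\,\mathrm{KL}(Q^*\|Q_0)-(1-s)\mathrm{KL}_{m-1}-s\,\mathrm{KL}_m$$
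added on the right.

Redefine $Z_k=\int M\,dQ_0^{\otimes k}\,dQ^*$, where $M$ and $c$ depend on $\pi^*$ as in App. B.1. Then $\mathbb EZ_k\le1$. By Donsker–Varadhan, the average of $\log M$ under $Q_1\otimes\dots\otimes Q_k\otimes Q^*$ is at most $\mathrm{KL}_k+\log Z_k$. With (13), we obtain
$$0\le\log(Z_{m-1}^{1-s}Z_m^s)+n\,\mathbb E_{Q^*}c+n\lambda\rho V(\hat\pi)+\rho\,\mathrm{KL}(Q^*\|Q_0).$$
By Hölder's and Markov's inequalities, the first term is at most $D$ with probability at least $1-\delta$. Substituting the formula for $c$ and dividing by $n\lambda\rho$ completes the proof. ∎
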